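# SEMI-INFINITE Q-MATRICES AND PERFECT GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which matrices $M(w)$, continuous on a compact set $\Omega$, make the semi-infinite linear complementarity problem solvable for every constant vector $q$. We show that the answer is governed by the graph of the entries that vary with $w$, and we give explicit necessary and sufficient conditions in three cases: symmetric families with a copositive member, families with a $P_0$ member, and constant $P$-matrix blocks joined only by varying couplings along a perfect graph. In the last case the condition is an inequality on cycles inside cliques, and perfect graphs are exactly the graphs for which it always suffices. Finally, we characterize the matrices with exactly one solution for almost every $q$, provided that the minima in each row are attained simultaneously or that all constant principal submatrices are nonsingular.

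*2020 Mathematics Subject Classification.* 90C33, 90C34, 05C17.

*Key words and phrases.* Semi-infinite complementarity problem, $Q$-matrix, complementary cone, kernel, perfect graph.

## 1. Introduction

Let $\Omega$ be a nonempty compact set and let $M:\Omega\to\mathbb R^{n\times n}$ and $q:\Omega\to\mathbb R^n$ be continuous. The semi-infinite linear complementarity problem $\mathrm{SILCP}(q(w),M(w),\Omega)$ asks for a single vector $x$ with
$$x\ge0,\quad M(w)x+q(w)\ge0,\quad x^T(M(w)x+q(w))=0\qquad\forall w\in\Omega .$$

Zhou, Xiu and Chen [19] studied this problem by extending two classical matrix classes. Their semi-infinite $S$-matrices characterize feasibility for all $q$, and their semi-infinite $R_0$-matrices characterize level-boundedness of the natural residual. They left open the question of when a solution exists. In the classical theory, existence for all $q$ defines the $Q$-matrices. We therefore ask: *for which $M(w)$ is the semi-infinite problem solvable for every constant vector $q$?*

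Earlier work on varying data addresses different questions. Fang, Chen and Fukushima [9] and Xie and Shanbhag [17] minimize an expected or worst-case residual, which need not vanish. Hladík [11] asks whether each member of an interval matrix lies in a given class, so a solution may change with the member. Set-valued problems are treated in [18]. To our knowledge, the question above has not been considered.

Since the problem is overdetermined, one might expect only constant matrices to qualify. This is true if some $M(w)$ is positive definite, but false in general. Join two indices $i\ne j$ when the $(i,j)$-entry or the $(j,i)$-entry varies with $w$. We show that the diagonal must be constant and that only solutions whose support is independent in this graph matter. This leads to the following results.

- For a symmetric family with a copositive member, solvability for all $q$ is equivalent to strict copositivity of that member, a constant diagonal, and one inequality for each edge (Theorem 3.1).
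- For constant $P$-matrix blocks joined only by varying couplings, a product of gains must be at least one around every cycle inside a clique. This condition is sufficient for all matrices with a given coupling graph if and only if that graph is perfect (Theorems 4.2 and 4.4).
- For a family with a $P_0$ member, that member must be the entrywise minimum and an $R_0$-matrix, and certain principal minors must vanish (Theorem 5.2). Under either of the two hypotheses in the abstract, unique solvability for almost every $q$ forces the entrywise minimum to have this form (Theorem 5.6).

The second result uses the kernel theorem of Boros and Gurvich [5] and contains it as a special case. The last is a counterpart of the partition theorem of Samelson, Thrall and Wesler [15]. It rests on a fact about an arbitrary square matrix: if some of its nondegenerate complementary cones tile $\mathbb R^n$, then there are no others and the matrix is a $P_0$-matrix (Lemma 5.5).

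Section 2 reduces solvability to a covering by finitely many cones. Sections 3, 4 and 5 prove the three groups of results, and Section 6 lists some remaining questions.

We use the following notation. Let $N=\{1,\dots,n\}$, let $e_i$ be the unit vectors and $e$ the vector of ones, and put $t_+=\max\{t,0\}$. For constant $q$, the solution set is $S^*(q)$, while $\mathrm{SOL}(q,A)$ is the solution set of the classical problem $\mathrm{LCP}(q,A)$. The entries of $M(w)$ are $a_{ij}(w)$. As in [19], $M_{\min}=(\underline a_{ij})$ and $M_{\max}$ are the entrywise minimum and maximum over $\Omega$. The functions
$$f_j(x)=\min_{w\in\Omega}(M(w)x)_j$$
are continuous, concave and positively homogeneous, and $f(x)\ge M_{\min}x$ for $x\ge0$.

For $I\subseteq N$, the complementary cone $C_I(A)$ is generated by the vectors $-Ae_i$ $(i\in I)$ and $e_j$ $(j\notin I)$. The set $I$ and its cone are *nondegenerate* if $\det A_{II}\ne0$, where the empty determinant is $1$. A matrix $A$ is a $P$-matrix ($P_0$-matrix) if its principal minors are positive (nonnegative), and an $R_0$-matrix if $\mathrm{SOL}(0,A)=\{0\}$. It is copositive (strictly copositive) if $x^TAx\ge0$ ($>0$) for all nonzero $x\ge0$.

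We use three standard facts [8]. A matrix $A$ is a $P$-matrix exactly when $\mathrm{LCP}(q,A)$ has a unique solution for every $q$. For a $P$-matrix, $x\ge0$ and $Ax\le0$ imply $x=0$. Adding a positive multiple of the identity to a $P_0$-matrix gives a $P$-matrix.

## 2. Solvability for all constant vectors

This section identifies the supports that can contribute to solvability.

**Definition 2.1.** The matrix $M(w)$ is a *semi-infinite $Q$-matrix* relative to $\Omega$ if $S^*(q)\ne\emptyset$ for every $q\in\mathbb R^n$. Its *uncertainty graph* $G$ has vertex set $N$, and distinct $i,j$ are adjacent if $a_{ij}(\cdot)$ or $a_{ji}(\cdot)$ is nonconstant. A set $I\subseteq N$ is *certain* if $M(w)_{II}$ is a constant matrix, then written $M_{II}$. It is *basic* if moreover $\det M_{II}\ne0$.

If the diagonal is constant, the certain sets are the independent sets of $G$. For a basic set $I$, let $x^I(q)$ equal $-M_{II}^{-1}q_I$ on $I$ and zero elsewhere, and define
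$$K_I=\{q\mid x^I(q)\ge0,\ f(x^I(q))+q\ge0\}.$$
The second inequality holds automatically, with equality, in the rows of $I$. Hence $K_I$ is a closed convex cone with nonempty interior, and $q\in K_I$ if and only if $x^I(q)\in S^*(q)$. We also have
$$C_I(M_{\min})\subseteq K_I\subseteq C_I(M(w))\qquad\forall w\in\Omega. \tag{2.1}$$

**Lemma 2.2.** *Outside a finite union of proper subspaces, the number of elements of $S^*(q)$ equals the number of basic sets $I$ with $q\in K_I$.*

*Proof.* Fix $w_0\in\Omega$. A solution with support $I$ satisfies $M(w)_{II}x_I=-q_I$ for all $w$. If $I$ is not certain, choose $w_I$ with $M(w_I)_{II}\ne M(w_0)_{II}$. Then $q_I$ lies in the proper subspace
$$M(w_0)_{II}\ker\big(M(w_I)_{II}-M(w_0)_{II}\big).$$
If $I$ is certain but not basic, then $q_I$ lies in the range of the singular matrix $M_{II}$. Off the corresponding subspaces of $\mathbb R^n$, every solution has a basic support $I$ and equals $x^I(q)$. If we also discard the hyperplanes $x^I(q)_i=0$, for $I$ basic and $i\in I$, then different basic sets give different vectors. $\square$

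**Theorem 2.3.** *The following statements are equivalent.*

(a) *$M(w)$ is a semi-infinite $Q$-matrix.*

(b) *$S^*(q)\neq\emptyset$ for almost every $q$.*

(c) *The cones $K_I$, with $I$ basic, cover $\mathbb R^n$.*

*If they hold, then every index belongs to a basic set. In particular, the diagonal of $M(w)$ is constant.*

*Proof.* Clearly (c) implies (a) and (a) implies (b). Under (b), the union of the $K_I$ is dense by Lemma 2.2. It is also closed, which gives (c). Finally, suppose $-e_i\in K_I$. If $i\notin I$, then $x^I(-e_i)=0$ and so $-e_i\ge0$, which is false. Thus $i\in I$. $\square$

The next result explains why Definition 2.1 uses constant vectors. Even the translates of one nonconstant vector cannot all be solvable.

**Proposition 2.4.** *If $\mathrm{SILCP}(\bar q(w)+q,M(w),\Omega)$ is solvable for every $q\in\mathbb R^n$, then $\bar q(\cdot)$ is constant.*

*Proof.* Suppose $\bar q_i(w_0)\ne\bar q_i(w_1)$. Put $A=M(w_0)$ and $b=\bar q(w_0)+q$. A solution with support $I$ gives $b\in C_I(A)$ and $b_I=-A_{II}x_I$. If $i\in I$, then
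$$\big((M(w_1)-A)x\big)_i=\bar q_i(w_0)-\bar q_i(w_1)\ne0,$$
which confines $x_I$, and hence $b_I$, to a proper affine subspace independent of $q$. Therefore almost every $b$ lies in a nondegenerate cone $C_I(A)$ with $i\notin I$. These cones are closed, so one of them contains $-e_i$. This is impossible, as in the preceding proof. $\square$

We close the section with one tool for constructing solutions and one for passing to subproblems.

**Lemma 2.5.** *If $x\in\mathrm{SOL}(q,M_{\min})$ has a certain support, then $x\in S^*(q)$ and $x\in\mathrm{SOL}(q,M_{\max})$.*

*Proof.* For $A=M(w)$ or $A=M_{\max}$, we have $Ax\ge M_{\min}x$, with equality on the support of $x$. $\square$

**Lemma 2.6.** *Let $M(w)$ be a semi-infinite $Q$-matrix. Suppose that $M_{II}$ is a $P$-matrix or is strictly copositive for each nonempty basic set $I$. Then, for all $J\subseteq N$ and $q_J\in\mathbb R^J$, the problem $\mathrm{SILCP}(q_J,M(w)_{JJ},\Omega)$ has a solution with a certain support.*

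*Proof.* Extend $q_J$ to $q^t\in\mathbb R^n$ by giving the other coordinates the value $t$. By Theorem 2.3, one cone $K_I$ contains $q^t$ along a sequence $t\to\infty$. It then contains $u=\lim q^t/t$, the indicator vector of $N\setminus J$. The vector $x=x^I(u)\ge0$ satisfies $M_{II}x_I=-u_I\le0$, so $x=0$ and $u_I=0$. Hence $I\subseteq J$, and the restriction of $x^I(q^t)$ to $J$ is the required solution. $\square$

## 3. Symmetric matrices

In the symmetric copositive case, the effect of the parameter can be read from the $2\times2$ principal submatrices. We use Gowda's theorem [10] that a symmetric copositive matrix is a $Q$-matrix if and only if it is strictly copositive. The support reduction in the proof is the device of Motzkin and Straus [13].

**Theorem 3.1.** *Suppose that every $M(w)$ is symmetric and that $M(w_0)$ is copositive for some $w_0\in\Omega$. Then $M(w)$ is a semi-infinite $Q$-matrix if and only if $M(w_0)$ is strictly copositive, the diagonal entries $a_{ii}$ are constant, and*
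$$\underline a_{ij}\ge\sqrt{a_{ii}a_{jj}}\qquad\text{for every edge } ij \text{ of } G. \tag{3.1}$$

*Proof.* We begin with necessity. The matrix $M(w_0)$ is a $Q$-matrix, hence strictly copositive. The diagonal is therefore positive, and it is constant by Theorem 2.3. For an edge $J=\{i,j\}$, apply Lemma 2.6 with $q_J=-(\sqrt{a_{ii}},\sqrt{a_{jj}})^T$. The resulting solution has exactly one positive coordinate, say $x_i=1/\sqrt{a_{ii}}$. Feasibility in row $j$ for all $w$ is then (3.1).

For sufficiency, fix $q$ and put $g(x)=\frac12x^TM_{\min}x+q^Tx$. Suppose that the support of $x\ge0$ contains an edge $ij$, and let $d=e_i/\sqrt{a_{ii}}-e_j/\sqrt{a_{jj}}$. By (3.1),
$$d^TM_{\min}d=2-\frac{2\underline a_{ij}}{\sqrt{a_{ii}a_{jj}}}\le0 .$$
Thus $g$ is concave on the compact segment $(x+\mathbb Rd)\cap\mathbb R^n_+$. One endpoint has a smaller support than $x$ and no larger value of $g$.

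By repeating this step, we see that $g$ has the same infimum on $\mathbb R^n_+$ as on the closed set $X$ of nonnegative vectors with independent support. On $X$ we have $x^TM_{\min}x=x^TM(w_0)x\ge c\|x\|^2$ for some $c>0$. Hence some $x^*\in X$ minimizes $g$ over $\mathbb R^n_+$. The optimality conditions say that $x^*\in\mathrm{SOL}(q,M_{\min})$, and Lemma 2.5 applies. $\square$

**Example 3.2.** Let
$$M(w)=\begin{pmatrix}1&w\\ w&1\end{pmatrix},\qquad\Omega=[\alpha,\beta],\quad 0\le\alpha<\beta .$$
Each $M(w)$ is a $Q$-matrix, but the family is a semi-infinite $Q$-matrix if and only if $\alpha\ge1$. Thus the property fails on arbitrarily short intervals of positive definite matrices and holds on arbitrarily long intervals of indefinite ones.

## 4. Perfect graphs

Without symmetry, conditions on edges no longer suffice. We consider systems made of known subsystems whose mutual couplings depend on $w$.

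**Definition 4.1.** Let $H$ be a graph on $\{1,\dots,k\}$. The matrix $M(w)$ is *$H$-coupled* if $N$ has a partition into nonempty blocks $B_1,\dots,B_k$ such that

(i) each $M(w)_{B_sB_s}$ is a constant $P$-matrix $A_s$;

(ii) $M(w)_{B_sB_t}=0$ whenever $s\ne t$ are nonadjacent in $H$;

(iii) whenever $s,t$ are adjacent in $H$, every $i\in B_s$ is adjacent in $G$ to every $j\in B_t$.

For example, a matrix with a constant positive diagonal, whose other entries are each either identically zero or nonconstant, is $G$-coupled with blocks of size one.

For $i\in B_s$ and $j$ adjacent to $i$ in $G$, define the *gain*
$$\gamma_{ji}=\min\Big\{\frac{\underline a_{jl}}{a_{il}}\ \Big|\ l\in B_s,\ a_{il}>0\Big\}.$$
The index $l=i$ is always admissible, and for blocks of size one $\gamma_{ji}=\underline a_{ji}/a_{ii}$. The *clique condition* requires that
$$(\gamma_{i_2i_1})_+(\gamma_{i_3i_2})_+\cdots(\gamma_{i_1i_m})_+\ \ge\ 1 \tag{4.1}$$
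for every $m\ge2$ and every sequence $i_1,\dots,i_m$ of pairwise adjacent vertices of $G$. If $H$ is triangle-free, only $m=2$ occurs.

We recall some graph terminology. A graph is *perfect* if the chromatic number of each induced subgraph equals its clique number. A *superorientation* replaces each edge by one arc or by two opposite arcs. It is *clique-acyclic* if no clique contains a directed cycle of one-way arcs. A *kernel* is an independent set $L$ such that every vertex outside $L$ has an arc to $L$. Boros and Gurvich [5] proved that *every clique-acyclic superorientation of a perfect graph has a kernel*; a short proof is given in [2].

**Theorem 4.2.** *Let $M(w)$ be $H$-coupled. If $M(w)$ is a semi-infinite $Q$-matrix, then the clique condition holds. If $H$ is perfect, the converse is also true.*

*Proof.* We first prove necessity. For a certain set $I$, the matrix $M_{II}$ is block diagonal with $P$-matrix blocks, so Lemma 2.6 is available. Suppose that (4.1) fails for $i_1,\dots,i_m$. These indices lie in distinct blocks, which we label $B_1,\dots,B_m$, and we read subscripts modulo $m$. Put $c_r=\gamma_{i_{r+1}i_r}$. Since $\prod_r(c_r)_+<1$, there are numbers $c_r'>(c_r)_+$ whose product is $1$. Hence there are $\lambda_r>0$ with
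$$\lambda_{r+1}=c'_r\lambda_r>c_r\lambda_r,\qquad r=1,\dots,m. \tag{4.2}$$
Let $l_r\in B_r$ attain the minimum defining $c_r$, and set
$$x^r=\frac{\lambda_r}{a_{i_rl_r}}\,e_{l_r}\in\mathbb R^{B_r},\qquad q_{B_r}=-A_rx^r .$$
In particular, $q_{i_r}=-\lambda_r$.

By Lemma 2.6, the subproblem on $B_1\cup\dots\cup B_m$ has a solution with a certain support. By (iii), this support lies in a single block $B_r$. On that block the solution solves $\mathrm{LCP}(q_{B_r},A_r)$, so it equals $x^r$. The minimum over $w$ of its slack in row $i_{r+1}$ is $c_r\lambda_r-\lambda_{r+1}$. This is negative by (4.2), a contradiction.

Now let $H$ be perfect and assume the clique condition. An induced subgraph of $G$ has the same clique number and chromatic number as the subgraph of $H$ induced by the blocks it meets. Hence $G$ is perfect.

The case $m=2$ of (4.1) shows that all gains are positive, so $\underline a_{ji}\ge\gamma_{ji}a_{ii}>0$ for adjacent $i,j$. Thus $M_{\min}$ is nonnegative outside its diagonal blocks. Moreover, for $i\in B_s$ and $j$ adjacent to $i$,
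$$\underline a_{jl}\ge\gamma_{ji}\,a_{il}\qquad\forall l\in B_s. \tag{4.3}$$
For $a_{il}>0$ this is the definition of the gain, and otherwise it follows from $\underline a_{jl}>0$.

Fix $q$, and put $p=-q$ and $V=\{i\mid p_i>0\}$. For adjacent $i,j\in V$, draw an arc $j\to i$ if
$$\gamma_{ji}\,p_i\ge p_j .$$
Every edge receives at least one arc, since otherwise $\gamma_{ji}\gamma_{ij}<1$. Suppose that a clique contains a cycle of one-way arcs $i_1\to\dots\to i_m\to i_1$. The absence of the reverse arcs means that $\gamma_{i_{r+1}i_r}p_{i_r}<p_{i_{r+1}}$ for all $r$, and multiplying these inequalities contradicts (4.1). We therefore have a clique-acyclic superorientation of $G[V]$. Let $L$ be a kernel of it.

Call a block *active* if it meets $L$. Active blocks are pairwise nonadjacent in $H$. On each active block $B_s$, let $x_{B_s}$ solve $\mathrm{LCP}(q_{B_s},A_s)$, and put $x=0$ elsewhere. The support of $x$ is certain. By (ii), the conditions of $\mathrm{LCP}(q,M_{\min})$ hold in all rows of active blocks.

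Let $j$ lie in an inactive block. Then $x_j=0$ and $(M_{\min}x)_j\ge0$, which settles the case $q_j\ge0$. If $q_j<0$, there is an arc $j\to i$ with $i\in L$, say $i\in B_s$. By (4.3),
$$(M_{\min}x)_j\ge\sum_{l\in B_s}\underline a_{jl}x_l\ge\gamma_{ji}(A_sx_{B_s})_i\ge\gamma_{ji}\,p_i\ge p_j .$$
Hence $x\in\mathrm{SOL}(q,M_{\min})$, and $x\in S^*(q)$ by Lemma 2.5. $\square$

To show that perfection is exactly the right hypothesis, we encode digraphs as matrices. Let $D$ be a superorientation of a graph $H$ on $N$, where $n\ge2$. For $w\in[0,1]$, let $M_D(w)$ have unit diagonal and off-diagonal entries
$$a_{ji}(w)=\begin{cases}n^n+w&\text{if } j\to i\text{ is an arc},\\ 1/n+w&\text{if } i,j\text{ are adjacent and } j\to i\text{ is not an arc},\\ 0&\text{if } i,j\text{ are nonadjacent}.\end{cases}$$
This matrix is $H$-coupled with blocks of size one. A digraph is *kernel-perfect* if each of its induced subdigraphs has a kernel. The use of $q=-e$ below is a directed version of the link between specialized equilibria and maximal independent sets observed by Bramoullé and Kranton [6].

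**Lemma 4.3.** (a) *$M_D(w)$ satisfies the clique condition if and only if $D$ is clique-acyclic.*

(b) *$M_D(w)$ is a semi-infinite $Q$-matrix if and only if $D$ is kernel-perfect.*

*Proof.* (a) Each factor in (4.1) is $n^n$ or $1/n$, and there are at most $n$ factors. The product is less than one exactly when all factors equal $1/n$. This happens exactly when $i_1\to\dots\to i_m\to i_1$ is a cycle of one-way arcs.

(b) Let $M_D(w)$ be a semi-infinite $Q$-matrix and let $J\subseteq N$. Lemma 2.6 with $q_J=-e$ gives a solution which is the indicator vector of an independent set $L\subseteq J$. For $j\in J\setminus L$ we have $\sum_{i\in L}a_{ji}(0)\ge1$. Since $|L|<n$, some term equals $n^n$. Hence $L$ is a kernel of $D[J]$.

Conversely, let $D$ be kernel-perfect, fix $q$, and put $p=-q$. List the positive $p_i$ in nonincreasing order, and cut the list wherever a term is at least $n$ times the next. This divides their indices into groups $V_1,V_2,\dots$. Within a group all ratios are at most $n^{n}$, and $p_i\ge np_j$ if $i$ is in an earlier group than $j$.

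Choose successively a kernel $L_s$ of the subdigraph induced by the vertices of $V_s$ that have no neighbour in $L_1\cup\dots\cup L_{s-1}$. The union $L$ of these sets is independent. Put $x_i=p_i$ on $L$ and $x_i=0$ elsewhere. Each $j\notin L$ with $p_j>0$ has either a neighbour $i\in L$ in an earlier group or an arc to some $i\in L$ in its own group. In both cases $a_{ji}(w)p_i\ge p_j$ for all $w$. Since $M_D(w)$ is nonnegative, $x\in S^*(q)$. $\square$

**Theorem 4.4.** *A graph $H$ is perfect if and only if every $H$-coupled matrix satisfying the clique condition is a semi-infinite $Q$-matrix. For an imperfect graph, there is a counterexample that is nonnegative, is affine in $w\in[0,1]$, and has blocks of size one.*

*Proof.* One direction is Theorem 4.2. Let $H$ be imperfect. By the strong perfect graph theorem [7], there are vertices $v_1,\dots,v_m$, with $m\ge5$ odd, that induce a cycle or the complement of a cycle.

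In the first case, orient the cycle cyclically. An odd directed cycle has no kernel. In the second case, let the nonadjacent pairs be $v_iv_{i+1}$, with subscripts modulo $m$, and introduce the one-way arcs $v_i\to v_{i+2}$. In both cases, give all remaining edges of $H$ both directions, and call the result $D$.

In the second case, a kernel of the subdigraph on $v_1,\dots,v_m$ would be a maximal independent set $\{v_i,v_{i+1}\}$. But $v_{i+2}$ has no arc to this set. Thus $D$ is not kernel-perfect in either case. Its one-way arcs form a single cycle whose vertices are not a clique, so $D$ is clique-acyclic. By Lemma 4.3, $M_D(w)$ is the required counterexample. $\square$

By Lemma 4.3, Theorem 4.2 applied to the matrices $M_D(w)$ returns the theorem of Boros and Gurvich. Also, clique-acyclicity of superorientations of perfect graphs is coNP-complete [3, Corollary 11]. Hence recognizing semi-infinite $Q$-matrices is coNP-hard already among the matrices $M_D(w)$ with $H$ perfect.

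The next example shows that assumption (ii) cannot simply be dropped.

**Example 4.5.** Let $\Omega=[1,2]$ and
$$M(w)=\begin{pmatrix}1&w&0&2\\ w&1&2&0\\ 2&0&1&w\\ 0&2&w&1\end{pmatrix}.$$
The graph $G$ consists of the edges $12$ and $34$, so it is perfect. With blocks of size one, conditions (i), (iii) and (4.1) hold. Take $q=-e$. For each basic set $I$ of size two, $x^I(q)$ has a coordinate equal to $-1$. For each smaller basic set, some row is infeasible, because every column contains a zero. By Theorem 2.3, $M(w)$ is not a semi-infinite $Q$-matrix.

## 5. $P_0$-matrices and uniqueness

We next treat families with a $P_0$ member, which include the positive semidefinite and column sufficient families. The first lemma collects known facts.

**Lemma 5.1.** *The nondegenerate complementary cones of a $P_0$-matrix $A$ have pairwise disjoint interiors. They cover $\mathbb R^n$ if and only if $A$ is an $R_0$-matrix.*

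*Proof.* A common interior point of two such cones remains one after a small positive multiple of the identity is added to $A$. This would give two solutions for a $P$-matrix. By Theorem 2.3 with $\Omega$ a singleton, the cones cover $\mathbb R^n$ exactly when $A$ is a $Q$-matrix. For $P_0$-matrices, the $Q$- and $R_0$-properties are equivalent by a theorem of Aganagić and Cottle [1]. $\square$

**Theorem 5.2.** *Suppose that $A=M(w_0)$ is a $P_0$-matrix for some $w_0\in\Omega$. Then $M(w)$ is a semi-infinite $Q$-matrix if and only if $A=M_{\min}$, $A$ is an $R_0$-matrix, and $\det A_{II}=0$ for every set $I$ that is not certain.*

*Proof.* Under the three conditions, the nondegenerate cones $C_I(M_{\min})$ cover $\mathbb R^n$ by Lemma 5.1, and their index sets are basic. Sufficiency follows from (2.1).

Conversely, suppose that the $K_I$ cover $\mathbb R^n$. Since $K_I\subseteq C_I(A)$, Lemma 5.1 shows that $A$ is an $R_0$-matrix. Let $\det A_{JJ}\ne0$. The interior of $C_J(A)$ meets no other nondegenerate cone of $A$, so it can be covered only by $K_J$. Hence $J$ is basic and $K_J=C_J(A)$. For $i\in J$, the vector $q=-Ae_i$ therefore lies in $K_J$, and $x^J(q)=e_i$. This gives $M(w)e_i\ge Ae_i$ for all $w$. Every index lies in a basic set, so $A=M_{\min}$. $\square$

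In particular, a semi-infinite $Q$-matrix with a $P$-matrix member is constant. In the monotone case, an entry can vary only between duplicated variables.

**Corollary 5.3.** *Suppose that $A=M(w_0)$ is positive semidefinite, not necessarily symmetric. Then $M(w)$ is a semi-infinite $Q$-matrix if and only if $A=M_{\min}$, $A$ is an $R_0$-matrix, the diagonal is constant, and $Ae_j$ is a positive multiple of $Ae_i$ for every edge $ij$ of $G$.*

*Proof.* Sufficiency follows from Theorem 5.2, and only the necessity of the last condition needs proof. Let $J=\{i,j\}$ be an edge, so that $\det A_{II}=0$ for all $I\supseteq J$. Recall that $d^TAd=0$ implies $A^Td=-Ad$.

Suppose $A_{JJ}\ne0$. Take $d\ne0$ supported in $J$ with $(Ad)_J=0$, and take $l\in J$ with $e_l$ not parallel to $d$. In the basis $d,e_l$, the bilinear form of $A$ has matrix $\mathrm{diag}(0,a_{ll})$, so $a_{ll}\ne0$. For $k\notin J$, its determinant in the basis $d,e_l,e_k$ is $a_{ll}(Ad)_k^2$. This must vanish, so $Ad=0$.

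If $A_{JJ}=0$, the principal minor on $J\cup L$ equals $(\det A_{LJ})^2$ for each two-element set $L$ disjoint from $J$. Hence columns $i$ and $j$ are again dependent.

In both cases $Ad=0$ for some $d\neq0$ supported in $J$. The $R_0$-property forces $d_id_j<0$. $\square$

We now ask whether uniqueness itself forces the structure found in Theorem 5.2. Uniqueness for every $q$ leaves only the classical case.

**Proposition 5.4.** *The set $S^*(q)$ is a singleton for every $q$ if and only if $M(w)$ is a constant $P$-matrix.*

*Proof.* Assume uniqueness. It suffices to show that $N$ is basic. As $\emptyset$ is basic, we need only show that $I\cup\{j\}$ is basic whenever $I$ is basic and $j\notin I$.

Take $x\ge0$ with support $I$, let $y$ be the indicator vector of $N\setminus(I\cup\{j\})$, and put $q=y-f(x)$. Then $x\in S^*(q)$, while $q-\varepsilon e_j\notin K_I$ for $\varepsilon>0$. By Theorem 2.3 and closedness, $q\in K_J$ for some basic $J\ne I$. Uniqueness gives $x^J(q)=x$. Hence $J\supseteq I$, and the slack of $x$ vanishes on $J$, so $J\subseteq I\cup\{j\}$. Thus $J=I\cup\{j\}$. The converse is classical. $\square$

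Uniqueness for almost every $q$ is more delicate, because it gives no direct information about the sets that are not certain. The following lemma supplies that information.

**Lemma 5.5.** *Let $A\in\mathbb R^{n\times n}$, and let $\mathcal F$ be a family of nondegenerate sets. Suppose that almost every $q$ lies in exactly one of the cones $C_I(A)$, $I\in\mathcal F$. Then $A$ is a $P_0$-matrix and $\mathcal F$ contains every nondegenerate set.*

Identity (5.1) below is an instance of the exponential valuation on polyhedra [4, 12]. The irreducibility in Step 3 is classical (see [16]), and we prove it along the way. When $\mathcal F$ is known to contain every nondegenerate set, the lemma gives the $Q$-matrix case of Stone's conjecture on fully semimonotone matrices, for which see [14]. Here we need arbitrary subfamilies.

*Proof.* We use induction on $n$. For $n=1$, covering the line requires $A>0$ and both cones. Let $n\ge2$ and write $A=(a_{ij})$. Call a vector *generic* for a matrix if it lies on the boundary of none of its nondegenerate cones.

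*Step 1. The reducible case.* Suppose that $N=N_1\cup N_2$ is a nontrivial partition with $A_{N_1N_2}=0$, and let $A_1,A_2$ be the diagonal blocks. Let $T_\varepsilon$ be diagonal, with entries $1$ on $N_1$ and $\varepsilon>0$ on $N_2$. The matrix $A^\varepsilon=T_\varepsilon AT_\varepsilon^{-1}$ has cones $T_\varepsilon C_I(A)$, so it satisfies the hypothesis with the same family.

As $\varepsilon\to0$, it tends to $A^0=\mathrm{diag}(A_1,A_2)$, which has the same principal minors as $A$. If $q$ is generic for $A^0$, then membership of $q'$ in $C_I(A^\varepsilon)$ is constant for $(q',\varepsilon)$ near $(q,0)$. Hence $q$ lies in exactly one of the cones
$$C_I(A^0)=C_{I_1}(A_1)\times C_{I_2}(A_2),\qquad I\in\mathcal F,\quad I_s=I\cap N_s .$$

Fix $q_1$ generic for $A_1$, and consider the sets $I\in\mathcal F$ with $q_1\in C_{I_1}(A_1)$. Their cones $C_{I_2}(A_2)$ cover each generic vector exactly once. By induction, $A_2$ is a $P_0$-matrix, and each nondegenerate $I_2$ occurs exactly once among these sets. This holds for every generic $q_1$. Consequently, for each nondegenerate $I_2$, the family $\{I_1\mid I_1\cup I_2\in\mathcal F\}$ satisfies the hypothesis for $A_1$. A second use of the induction hypothesis finishes this case.

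From now on $A$ is irreducible. Define
$$p(t)=\det(A+\mathrm{diag}\,t)=\sum_{I\subseteq N}\det A_{II}\prod_{j\notin I}t_j,\qquad g(t)=\sum_{I\in\mathcal F}|\det A_{II}|\prod_{j\notin I}t_j .$$
Both conclusions will follow from $g=p$.

*Step 2. Zeros of $g$.* Consider a cone with independent generators $u_1,\dots,u_n$. The Fourier transform of its indicator function is a tempered distribution. Off the hyperplanes $z^Tu_l=0$, it equals $|\det(u_1,\dots,u_n)|/\prod_l(\sqrt{-1}\,z^Tu_l)$, as follows from the case of a half-line by a linear change of variables. The indicators of our cones add up to $1$ almost everywhere, and the transform of $1$ is supported at the origin. Hence
$$\sum_{I\in\mathcal F}\frac{|\det A_{II}|}{\prod_{i\in I}(-A^Tz)_i\prod_{j\notin I}z_j}=0 \tag{5.1}$$
whenever $z$ and $A^Tz$ have no zero coordinate. Such $z$ are dense, since $A$ has no zero column.

Put $t_i(z)=-(A^Tz)_i/z_i$. Multiplying (5.1) by $\prod_i z_it_i(z)$ gives $g(t(z))=0$. By continuity, this holds for all $z$ without zero coordinates. In other words,
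$$(A^T+\mathrm{diag}\,t)z=0\ \text{ and }\ z_i\ne0\ \ \forall i\quad\Longrightarrow\quad g(t)=0. \tag{5.2}$$

*Step 3. The polynomial $p$ is irreducible.* We claim that, for each $r$, the rational function $\partial_rp(t(z))$ is not identically zero. By irreducibility of $A$, we may number the indices so that $r=1$ and each $j>1$ has some $i<j$ with $a_{ij}\ne0$. Let $\pi(j)$ be the least such $i$. The matrix $W=\mathrm{diag}(z)(A+\mathrm{diag}\,t(z))$ has entries
$$W_{ij}=z_ia_{ij}\quad(i\ne j),\qquad W_{jj}=-\sum_{i\ne j}z_ia_{ij}.$$
Take $z_i=\varepsilon^i$ and divide column $j>1$ by $z_{\pi(j)}a_{\pi(j)j}$. As $\varepsilon\to0$, this column tends to $e_{\pi(j)}-e_j$. After row $1$ and column $1$ are deleted, the limit is triangular with diagonal entries $-1$. The corresponding minor of $W$ is $z_2\cdots z_n\,\partial_1p(t(z))$, which proves the claim.

We can therefore choose $z^0>0$ such that all partial derivatives of $p$ are nonzero at $t^0=t(z^0)$. Note that $p(t^0)=0$.

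Suppose that $p=\varphi\psi$ with nonconstant real polynomials $\varphi,\psi$, say with $\varphi(t^0)=0$. Since $p$ has degree one in each variable, the factors involve disjoint sets of variables. If $t_r$ occurs in $\psi$, then $\partial_rp(t^0)=\varphi(t^0)\partial_r\psi(t^0)=0$, a contradiction.

*Step 4. Comparison.* Write $p=p_1t_1+p_0$ and $g=g_1t_1+g_0$, with coefficients in $\mathbb R[t_2,\dots,t_n]$. Let $t$ be a zero of $p$ near $t^0$. Since $p_1=\partial_1p$ does not vanish there, $A^T+\mathrm{diag}\,t$ has a unique null vector with first coordinate $z_1^0$. By Cramer's rule, this vector is near $z^0$. Hence $g(t)=0$ by (5.2).

Substituting $t_1=-p_0/p_1$ gives $g_0p_1=g_1p_0$ on an open set, and so identically. Thus $p_1g=g_1p$. The irreducible polynomial $p$ cannot divide the nonzero polynomial $p_1$, which has lower degree. Therefore $p$ divides $g$. Since $g\ne0$ and $\deg g\le n=\deg p$, we obtain $g=cp$ for a constant $c\ne0$. The coefficient of $t_1\cdots t_n$ is $1$ in $p$, and is $0$ or $1$ in $g$. Hence $c=1$. $\square$

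Hypothesis (H1) in the next theorem is the part of the assumption in [19, Theorem 2.3] that concerns minima. It holds, for example, for interval matrices.

**Theorem 5.6.** *Suppose that at least one of the following holds:*

(H1) *in each row of $M(w)$, all entries attain their minima at a common point of $\Omega$;*

(H2) *every certain set is basic.*

*Then $S^*(q)$ is a singleton for almost every $q$ if and only if*

(a) *$M_{\min}$ is both a $P_0$-matrix and an $R_0$-matrix;*

(b) *$\det(M_{\min})_{II}=0$ for every set $I$ that is not certain;*

(c) *$f(x)=M_{\min}x$ for every $x\ge0$ supported in a basic set.*

*Under* (H1), *condition* (c) *is automatic.*

*Proof.* The last statement is immediate. Suppose first that (c) holds, so that $K_I=C_I(M_{\min})$ for every basic $I$. By Lemma 2.2, the uniqueness property then says that almost every $q$ lies in exactly one of these cones. This follows from (a) and (b) by Lemma 5.1. Conversely, it implies (a) and (b) by Lemmas 5.5 and 5.1.

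It remains to derive (c) from (H2) and the uniqueness property. By Lemma 2.2 and Theorem 2.3, $M(w)$ is a semi-infinite $Q$-matrix and the $K_I$ have pairwise disjoint interiors. The cones of any principal subproblem also have disjoint interiors. Indeed, a common interior point would extend to one in $\mathbb R^n$ if the remaining coordinates were chosen large.

We first show that $M_{II}$ is a $P$-matrix for every certain $I$. Otherwise, take a minimal certain set $J$ with $\det M_{JJ}<0$, an index $i\in J$, and $J'=J\setminus\{i\}$. Let $x_{J'}=e$, $x_i=\varepsilon$ and $q_J=-M_{JJ}x_J$. For small $\varepsilon>0$, the vector $-M_{J'J'}^{-1}q_{J'}$ is positive. By the Schur formula, its slack in row $i$ is
$$-\varepsilon\,\frac{\det M_{JJ}}{\det M_{J'J'}}>0 .$$
Thus $q_J$ is interior to the cones of both $J$ and $J'$ in the subproblem on $J$, a contradiction.

Now fix a basic set $I$ and a row $j$, and let $U$ be the set of neighbours of $j$ in $I$. The entries of row $j$ are constant on $I\setminus U$. Since $f_j(e_i)=\underline a_{ji}$, it suffices to prove that $f_j$ is linear on $\mathbb R^U_+$. We may assume $U\ne\emptyset$, so that $j\notin I$.

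Consider the subproblem on $U\cup\{j\}$, and denote its cones by $K'$. Its certain sets are $\{j\}$ and the subsets of $U$. Let $x\in\mathbb R^U_+$, $q_U=-M_{UU}x$ and $q_j<-f_j(x)$. A solution supported in $U$ would equal $x$, because $M_{UU}$ is a $P$-matrix, and would violate row $j$. Lemma 2.6 therefore gives $(q_U,q_j)\in K'_{\{j\}}$. Letting $q_j$ increase to $-f_j(x)$, we obtain
$$\big(-M_{UU}x,\,-f_j(x)\big)\in K'_{\{j\}}\cap K'_U\qquad\forall x\in\mathbb R^U_+ .$$

These two convex cones have disjoint nonempty interiors, so their intersection lies in a hyperplane through the origin. Hence there is $(z_U,z_j)\ne0$ with $z_U^TM_{UU}x+z_jf_j(x)=0$ for all $x\in\mathbb R^U_+$. Since $M_{UU}$ is nonsingular, $z_j\ne0$, and $f_j$ is linear there. $\square$

**Example 5.7.** Let $\Omega=[1,2]$ and
$$M(w)=\begin{pmatrix}1&w&1\\ w&1&w\\ 0&w&1\end{pmatrix}.$$
Here (H1) holds, and $M_{\min}=M(1)$ is a $P_0$-matrix and an $R_0$-matrix. Its principal minors vanish on $\{1,2\}$, $\{2,3\}$ and $\{1,2,3\}$, which are the sets that are not certain. The problem is therefore solvable for every $q$, and uniquely solvable for almost every $q$. For $q=-e$, both $e_2$ and $e_3$ are solutions, in agreement with Proposition 5.4.

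## 6. Conclusions

We have characterized semi-infinite $Q$-matrices among symmetric families with a copositive member, among matrices coupled along a perfect graph, and among families with a $P_0$ member. In all three cases, the proofs and Lemma 2.5 produce a solution in $\mathrm{SOL}(q,M_{\min})\cap\mathrm{SOL}(q,M_{\max})$. This intersection can be a proper subset of the solution set [19, Example 2.4], but in these cases it is enough to decide solvability for all $q$.

We do not give an explicit test for arbitrary $M(w)$. Such a test would have to recognize the classical $Q$-matrices and, by Lemma 4.3, the kernel-perfect digraphs. Three narrower questions remain: (a) Does Theorem 5.6 hold without (H1) and (H2)? (b) Which constant couplings between nonadjacent blocks can be allowed in Theorem 4.2? (c) For which other classes is the semi-infinite $Q$-property determined by $M_{\min}$ and $M_{\max}$?
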